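# Kronecker Rank versus Tensor-Train Rank for Positive Definite Tensor Systems with Tensor Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ solve $Ax=b$, where $A$ is a positive definite Kronecker sum of $d$ symmetric matrices and $b$ is a single tensor vector. We compare, for each individual system, the Euclidean approximation of $x$ by sums of tensor vectors with its best tensor-train approximation of rank $r$. A sum of $16dr^2$ tensor vectors attains the best tensor-train error up to the factor $(d-1)(4r)^{9/2}$. A number of terms polynomial in $d$, $r$ and $1/\eta$ attains it up to the factor $1+\eta$, and the same is true for every hierarchical format. These bounds do not depend on the condition number, the matrix sizes or the accuracy. The order $dr^2$ is optimal, and for indefinite $A$ exponentially many terms can be necessary.

*Key words:* Kronecker rank, canonical format, tensor train, Sylvester equation, total positivity, volume sampling

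## 1 INTRODUCTION

A vector $z\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, $d\ge2$, can be compressed in several ways. Its *Kronecker rank* is the least number of tensor vectors $z_1\otimes\cdots\otimes z_d$ that sum to $z$. For $u\subset D:=\{1,\dots,d\}$ let $z^{(u)}$ be the matrix that has the directions in $u$ as row index and the others as column index. The *tensor-train (TT) rank* of $z$ is the largest rank of $z^{(\{1,\dots,k\})}$, $1\le k<d$.

We write $e^{K}_r(z)$ and $e^{TT}_r(z)$ for the Euclidean distance from $z$ to the vectors of Kronecker rank, respectively TT rank, at most $r$. One always has $e_r^{TT}\le e_r^K$. In the other direction the gap is exponential: a vector of TT rank $r$ may need $r^{\lfloor d/2\rfloor}$ tensor vectors, even approximately.

We ask whether this gap can occur for the solution of the tensor system studied by Grasedyck [9],

$$Ax=b,\qquad A=\sum_{i=1}^d I\otimes\cdots\otimes A_i\otimes\cdots\otimes I,\qquad b=\bigotimes_{i=1}^d b_i\ne0. \tag{1}$$

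Unless stated otherwise, **the $A_i\in\mathbb R^{n_i\times n_i}$ are symmetric and $A$ is positive definite**. (The sign of $A$ is opposite to that in [9].) We prove that for every such system and every $r\ge1$

$$e^K_{16dr^2}(x)\le (d-1)(4r)^{9/2}\,e_r^{TT}(x). \tag{2}$$

Moreover, for $0<\eta\le1$ and an absolute constant $C$,

$$e^K_{M}(x)\le(1+\eta)\,e_r^{TT}(x)\qquad\text{for some } M\le C\,d^6r^{40}\eta^{-4}. \tag{3}$$

So whenever $x$ is compressible as a tensor train, for whatever reason, it is also compressible as a sum of tensor vectors. The order $dr^2$ in (2) cannot be lowered, even if the factor on the right is replaced by an arbitrary function of $d$ and $r$. We have not optimised the exponents in (3).

Section 2 reviews the known bounds and names the ideas that we borrow.

Sections 3 and 4 treat a single matrix $x^{(u)}$. They show that few snapshots of the semigroup $\exp(-tA)$ compete with the singular value decomposition.

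Section 5 proves (2), (3) and the analogue of (3) for arbitrary dimension trees.

Section 6 gives a polynomial-time algorithm for the rank in (2). Its error factor depends polylogarithmically on the condition number and on a chosen tolerance.

Section 7 contains the lower bounds.

## 2 PREVIOUS WORKS

The approximant in [9] comes from a quadrature rule for

$$x=\int_0^\infty\bigotimes_{i=1}^d\exp(-tA_i)b_i\,\mathrm dt. \tag{4}$$

That paper also points out that for $d>2$ there is no singular value decomposition to supply a best approximation. Later results fall into three groups.

1. *A priori bounds for the Kronecker rank.* A positive exponential sum with $N$ terms approximates $1/s$ on $[1,\kappa]$ with error at most $16\exp(-\pi^2N/\log(8\kappa))$ [1]. For condition number $\kappa$ this gives relative accuracy $\varepsilon$ with $N=\mathcal O(\log(8\kappa)\log(16\kappa/\varepsilon))$. See [5] for the continuous problem and [4] for fractional powers.

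2. *A priori bounds for the TT rank.* Shi and Townsend [15] bound these ranks by Zolotarev numbers, and Shi [14] gives a corresponding solver.

3. *Comparison of formats for general vectors.* Changing the dimension tree can increase the ranks more than polynomially [3]. Most vectors in a tree format have Kronecker rank exponential in $d$ [2]. The algorithm of [16] competes with $e_r^K$ for arbitrary input, with output rank $\mathcal O((r/\eta)^{d-1})$.

The bounds for (1) in the first two groups are worst-case bounds over a class of data. They do not compare the best errors of a given $x$ in the two formats, and we know of no earlier comparison of this kind with polynomial ranks. Our results complement these bounds, which give the smaller rank when $r$ is close to its worst-case value.

Several ingredients of our proofs are known in other settings. Averaging with squared determinants as weights is volume sampling [7], which was applied to cross approximation in [17]. Passing from determinants to a single error by a geometric mean is familiar from greedy algorithms [8]. Melkman and Micchelli [13] showed that sections of one totally positive kernel span optimal subspaces; here we need common nodes for a product of two kernels. Formula (12) is modelled on the tangent space projector of the TT format [12]. The deletion step in Algorithm 14 is a deterministic form of reverse volume sampling [6].

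## 3 SNAPSHOTS FOR THE SYLVESTER EQUATION

For $u\subset D$ and a finite set $\Theta\subset\mathbb R_+:=(0,\infty)$ we define the *snapshots* and their span,

$$v_u(t):=\bigotimes_{i\in u}\exp(-tA_i)b_i,\qquad \mathcal S_u(\Theta):=\operatorname{span}\{v_u(t)\mid t\in\Theta\}.$$

The space $\mathcal S_u(\Theta)$ is spanned by $|\Theta|$ tensor vectors.

In this section and the next we fix $\emptyset\ne u\subsetneq D$ and put $v:=v_u$, $w:=v_{u^c}$. By (4),

$$X:=x^{(u)}=\int_0^\infty v(t)w(t)^T\mathrm dt .$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $X$, and let $\tau_r^2:=\sum_{j>r}\sigma_j^2$. With the orthogonal projectors $P$ onto $\mathcal S_u(\Theta)$ and $Q$ onto $\mathcal S_{u^c}(\Theta)$ we set

$$R_u(\Theta):=(I-P)X(I-Q).$$

We seek a small set $\Theta$ for which $R_u(\Theta)$ is not much larger than $\tau_r$.

We have $v(t)=\exp(-tB)v(0)$ and $w(t)=\exp(-tB')w(0)$, where $B,B'$ are symmetric and $\lambda_{\min}(B)+\lambda_{\min}(B')>0$. Replacing $B,B'$ by $B+cI,B'-cI$ changes neither $X$ nor the spans. In suitable orthonormal eigenbases we may therefore assume

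$$v_i(t)=v_i(0)e^{-p_it},\qquad w_j(t)=w_j(0)e^{-q_jt},$$

with $v_i(0),w_j(0)\ge0$, $p_1\ge p_2\ge\dots>0$ and $q_1\ge q_2\ge\dots>0$.

For index sets $\alpha,\beta$ with $k$ elements, taken in increasing order, and for $\theta\in\mathbb R_+^k$ let

$$V_\alpha(\theta):=\det\big(v_i(\theta_l)\big)_{i\in\alpha,\,l\le k},\qquad W_\beta(\theta):=\det\big(w_j(\theta_l)\big)_{j\in\beta,\,l\le k},\qquad g_{\alpha\beta}:=V_\alpha W_\beta .$$

We abbreviate $[\theta]:=\theta_1\cdots\theta_k$ and $\Delta(\theta):=\prod_{l<m}(\theta_m-\theta_l)$. The continuous Cauchy–Binet formula reads

$$\int_{\mathbb R_+^k}g_{\alpha\beta}(\theta)\,\mathrm d\theta=k!\,\det X_{\alpha\beta}. \tag{5}$$

**Lemma 1** *For $\theta_1<\dots<\theta_k$ the minors $V_\alpha(\theta)$ and $W_\beta(\theta)$ are nonnegative. For all $\theta\in\mathbb R_+^k$,*

$$0\le[\theta]\,g_{\alpha\beta}(\theta)\le k!^2\det X_{\alpha\beta}. \tag{6}$$

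**Proof:** The Harish-Chandra–Itzykson–Zuber formula [10, 11] states that for $\xi,\theta\in\mathbb R^k$

$$\det(e^{\xi_l\theta_m})=\frac{\Delta(\xi)\Delta(\theta)}{\prod_{j<k}j!}\int_{U(k)}\exp\Big(\sum_{l,m}\xi_l|U_{lm}|^2\theta_m\Big)\mathrm dU,$$

where $\mathrm dU$ is the Haar probability measure. Take $\xi=(-p_i)_{i\in\alpha}$ and $\xi=(-q_j)_{j\in\beta}$. This proves the first claim. It also shows that $g_{\alpha\beta}=\Delta^2h$, where $h\ge0$ is symmetric and nonincreasing in each variable.

It suffices to prove (6) for $0=:\theta_0<\theta_1<\dots<\theta_k$. The box $\Omega:=\prod_l(\theta_{l-1},\theta_l)$ has volume at most $[\theta]$, and

$$\int_\Omega\Delta(\mu)\,\mathrm d\mu=\det\Big(\frac{\theta_l^j-\theta_{l-1}^j}{j}\Big)_{j,l=1}^k=\frac{[\theta]\,\Delta(\theta)}{k!}.$$

By the Cauchy–Schwarz inequality, $\int_\Omega\Delta^2\ge[\theta]\Delta(\theta)^2/k!^2$. By (5), $\det X_{\alpha\beta}$ is the integral of $g_{\alpha\beta}$ over the increasing $k$-tuples, and these include $\Omega$. Hence

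$$\det X_{\alpha\beta}\ge h(\theta)\int_\Omega\Delta^2\ge[\theta]\,g_{\alpha\beta}(\theta)/k!^2. \qquad\blacksquare$$

**Lemma 2** *Let $g(\theta)=\sum_{\nu=1}^Mc_\nu e^{-\langle s_\nu,\theta\rangle}$ with $c_\nu\in\mathbb R$ and $s_\nu\in\mathbb R_+^k$. Then*

$$\Big(\int_{\mathbb R_+^k}g(\theta)\,\mathrm d\theta\Big)^2\le4^kM\int_{\mathbb R_+^k}g(\theta)^2[\theta]\,\mathrm d\theta .$$

**Proof:** The operator $\Gamma$ on $L^2(\mathbb R_+^k)$ with kernel $g(\xi+\zeta)$ is self-adjoint and has rank at most $M$. Its trace is $2^{-k}\int g$, and $\operatorname{tr}\Gamma^2=\int g^2[\theta]\,\mathrm d\theta$. The claim is the inequality $(\operatorname{tr}\Gamma)^2\le M\operatorname{tr}\Gamma^2$. ■

The constants in these two lemmas do not involve the exponents $p_i,q_j$. This is why the condition number will not appear.

**Lemma 3** *Let $E_k$ be the $k$th elementary symmetric function of the $\sigma_j^2$, and let*

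$$Y_k:=\sum_{|\alpha|=|\beta|=k}\int_{\mathbb R_+^k}g_{\alpha\beta}(\theta)^2[\theta]\,\mathrm d\theta .$$

*Then $4^{-k}E_k\le Y_k\le k!^3E_k$.*

**Proof:** We have $E_k=\sum_{\alpha,\beta}(\det X_{\alpha\beta})^2$. The upper bound follows from (6) and (5). Each $g_{\alpha\beta}$ is a sum of at most $k!^2$ exponentials, so Lemma 2 and (5) give the lower bound. ■

Suppose that $g_{\alpha\beta}(\theta)\ne0$. Let $\tilde v(t)$ be the linear combination of $v(\theta_1),\dots,v(\theta_k)$ that agrees with $v(t)$ in the entries $\alpha$. Define $\tilde w(t)$ in the same way with the entries $\beta$, and put

$$Z_{\alpha\beta\theta}:=\int_0^\infty\big(v(t)-\tilde v(t)\big)\big(w(t)-\tilde w(t)\big)^T\mathrm dt .$$

If $\Theta$ contains $\theta_1,\dots,\theta_k$, then

$$R_u(\Theta)=(I-P)Z_{\alpha\beta\theta}(I-Q). \tag{7}$$

**Theorem 4** *Let $r\ge1$ and $K_r:=(4r)^{9/2}$. There are $k<2r$ and $\alpha,\beta,\theta$ of size $k$ with $g_{\alpha\beta}(\theta)\ne0$ and $\|Z_{\alpha\beta\theta}\|_F\le K_r\tau_r$. In particular, there is a set $\Theta$ with*

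$$|\Theta|<2r,\qquad\|R_u(\Theta)\|_F\le K_r\tau_r.$$

**Proof:** The entry $(i,j)$ of $Z_{\alpha\beta\theta}$ vanishes if $i\in\alpha$ or $j\in\beta$. Otherwise, by Schur's determinant formula, it equals

$$\pm\frac1{g_{\alpha\beta}(\theta)}\int_0^\infty g_{\alpha\cup\{i\},\beta\cup\{j\}}(\theta,t)\,\mathrm dt .$$

As a function of $t$, the integrand is a sum of at most $(k+1)^2$ exponentials. Lemma 2 in one variable gives

$$g_{\alpha\beta}(\theta)^2\|Z_{\alpha\beta\theta}\|_F^2\le4(k+1)^2\sum_{i\notin\alpha,\,j\notin\beta}\int_0^\infty g_{\alpha\cup\{i\},\beta\cup\{j\}}(\theta,t)^2\,t\,\mathrm dt .$$

Multiply by $[\theta]$, integrate over $\theta$ and sum over $\alpha,\beta$. Each pair of index sets of size $k+1$ occurs $(k+1)^2$ times on the right. If $Y_k>0$, then $g_{\alpha\beta}^2[\theta]/Y_k$ is a probability density on the triples $(\alpha,\beta,\theta)$. Hence some triple of size $k$ satisfies

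$$\|Z_{\alpha\beta\theta}\|_F^2\le\rho_k:=4(k+1)^4\,Y_{k+1}/Y_k .$$

If $k:=\operatorname{rank}X<2r$, then $Y_k>0$ and $\rho_k=0$ by Lemma 3, and we are done.

Otherwise $Y_r,\dots,Y_{2r}$ are positive. In a set of $2r$ indices, the $r$ largest all exceed $r$. Therefore $E_{2r}\le E_r\tau_r^{2r}/r!$. With Lemma 3 and $(2r)!\le4^rr!^2$ we obtain

$$\prod_{k=r}^{2r-1}\rho_k=4^r\Big(\frac{(2r)!}{r!}\Big)^4\frac{Y_{2r}}{Y_r}\le16^r\,\frac{(2r)!^7}{r!^5}\,\tau_r^{2r}\le4^{9r}r!^9\tau_r^{2r}\le\big((4r)^9\tau_r^2\big)^r .$$

So one of the $r$ factors is at most $K_r^2\tau_r^2$. The last claim follows from (7). ■

## 4 REFINEMENT IN THE SPECTRAL NORM

With further snapshots we can make the spectral norm of $R_u(\Theta)$ an arbitrarily small multiple of $\tau_r$. This will remove the factor $K_r$ from the final estimate.

**Lemma 5** *Let $(a_1,\dots,a_N)$ and $(c_1,\dots,c_N)$ be matrices with nonzero columns whose entries and $2\times2$ minors are nonnegative. Let $Z:=\sum_\nu a_\nu c_\nu^T$ and $0<\gamma\le1$. There is an index set $S$ with $|S|\le3\gamma^{-4}$ such that*

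$$|f^TZg|\le17\gamma\|Z\|_F$$

*for all unit vectors $f,g$ with $f\perp a_\nu$ and $g\perp c_\nu$ for every $\nu\in S$.*

**Proof:** Assume $\|Z\|_F=1$. A hat denotes normalisation to unit length, and $|f|$ is the entrywise modulus. Put $G(\mu,\nu):=\langle\hat a_\mu,\hat a_\nu\rangle$ and $H(\mu,\nu):=\langle\hat c_\mu,\hat c_\nu\rangle$. By the Cauchy–Binet formula the $2\times2$ minors of $G$ are nonnegative. Hence

$$0\le G(\lambda,\nu)\le G(\lambda,\mu)\,G(\mu,\nu)\qquad(\lambda\le\mu\le\nu), \tag{8}$$

and the same holds for $H$.

*Blocks.* Let $\nu_1:=1$. Let $\nu_{j+1}$ be the first index $\nu>\nu_j$ at which both $G(\nu_j,\nu)\le\frac12$ and $H(\nu_j,\nu)\le\frac12$, as long as one exists. This divides $\{1,\dots,N\}$ into consecutive blocks $T_j$ that start at $\nu_j$. Apply (8) to the first and last index of $T_j$. It shows that $G>\frac12$ on $T_j\times T_j$ (type $a$), or else $H>\frac12$ on $T_j\times T_j$ (type $c$).

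Let $Z_j:=\sum_{\nu\in T_j}a_\nu c_\nu^T$ and $z_j:=\|Z_j\|_F$. All entries are nonnegative, so $\sum_jz_j^2\le1$.

*Almost orthogonality.* For each $j$ let $y_j$ be a unit vector that is a nonnegative combination of the $a_\nu$, $\nu\in T_j$. For $l>j$, (8) gives

$$0\le\langle y_j,y_l\rangle\le\langle y_j,\hat a_{\nu_{j+1}}\rangle\,G(\nu_{j+1},\nu_l)\,\langle\hat a_{\nu_l},y_l\rangle\le2^{-(l-j-1)}.$$

The Gram matrix of the $y_j$ thus has row sums at most $5$. For every unit vector $f$ it follows that

$$\sum_j\langle|f|,y_j\rangle^2\le5. \tag{9}$$

The same holds with $c$ in place of $a$.

*One block.* For a block of type $a$ let $m_j:=\sum_{\nu\in T_j}\|a_\nu\|c_\nu$. Entrywise we have $0\le m_j\le2Z_j^T\hat a_{\nu_j}$, so $\|m_j\|\le2z_j$. Consequently

$$|f^TZ_jg|\le2z_j\varphi_j\psi_j,\qquad\varphi_j:=\max_{\nu\in T_j}|\langle f,\hat a_\nu\rangle|,\quad\psi_j:=\langle|g|,\hat m_j\rangle. \tag{10}$$

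For type $c$ the same bound holds with $m_j:=\sum_{\nu\in T_j}\|c_\nu\|a_\nu$, $\varphi_j:=\langle|f|,\hat m_j\rangle$ and $\psi_j:=\max_{\nu\in T_j}|\langle g,\hat c_\nu\rangle|$. By (9), $\sum_j\varphi_j^2\le5$ and $\sum_j\psi_j^2\le5$. So the blocks with $z_j\le\gamma$ contribute at most $10\gamma$ in total.

*Selection.* At most $\gamma^{-2}$ blocks have $z_j>\gamma$. In such a block of type $a$, select the first index. Then pass through the block and select $\nu$ whenever $\hat a_\nu$ has distance more than $\gamma$ from the line through the vector selected last. Consecutive selected indices satisfy $G\le\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$. By (8) and $G>\frac12$, at most $1+2\gamma^{-2}\log2\le3\gamma^{-2}$ indices are selected. For type $c$ use the $\hat c_\nu$ instead.

Let $S$ consist of all selected indices. For $f,g$ as in the statement, each block with $z_j>\gamma$ has $\min(\varphi_j,\psi_j)\le\gamma$. By (10) these blocks contribute at most

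$$2\gamma\sum_jz_j\max(\varphi_j,\psi_j)\le2\sqrt{10}\,\gamma<7\gamma. \qquad\blacksquare$$

**Theorem 6** *For $r\ge1$ and $0<\gamma\le1$ there is a set $\Theta$ with*

$$|\Theta|\le2r+3\gamma^{-4},\qquad\|R_u(\Theta)\|_2\le18\gamma K_r\tau_r. \tag{11}$$

**Proof:** Take $\alpha,\beta,\theta$ from Theorem 4, with $\theta$ increasing, and let $Z:=Z_{\alpha\beta\theta}$. By (7) we may assume $Z\ne0$. Put $a(t):=|v(t)-\tilde v(t)|$ and $c(t):=|w(t)-\tilde w(t)|$.

We have $a_i(t)=0$ if $i\in\alpha$ or if $t$ is one of the $\theta_l$. In all other cases, sort the rows and columns in Schur's formula and apply Lemma 1. This gives

$$v_i(t)-\tilde v_i(t)=(-1)^{\#\{l\in\alpha\,\mid\, l>i\}}(-1)^{\#\{l\,\mid\,\theta_l>t\}}\,a_i(t),$$

where $a_i(t)V_\alpha(\theta)$ is the sorted minor with rows $\alpha\cup\{i\}$ and times $\theta\cup\{t\}$.

Let $i<i'$ lie outside $\alpha$, and let $s<t$ differ from all $\theta_l$. By Sylvester's determinant identity,

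$$V_\alpha(\theta)\big(a_i(s)a_{i'}(t)-a_i(t)a_{i'}(s)\big)$$

is the sorted minor with rows $\alpha\cup\{i,i'\}$ and times $\theta\cup\{s,t\}$. It is nonnegative by Lemma 1. Thus the kernel $a_i(t)$ has nonnegative $2\times2$ minors, and so does $c_j(t)$.

The sign that depends on $t$ is the same for $v$ and $w$, because both use the nodes $\theta$. It cancels in the product, so

$$Z=\Sigma\Big(\int_0^\infty a(t)c(t)^T\mathrm dt\Big)\Sigma'$$

with diagonal sign matrices $\Sigma,\Sigma'$. Approximate the integral within $\delta$ in the Frobenius norm by a finite Riemann sum with nodes $t_1<\dots<t_N$, and discard zero terms. Apply Lemma 5 to this sum, and let $\Theta$ consist of the $\theta_l$ and the $t_\nu$, $\nu\in S$.

Let $f\perp\mathcal S_u(\Theta)$ and $g\perp\mathcal S_{u^c}(\Theta)$ be unit vectors. Then $\Sigma f\perp a(t_\nu)$ and $\Sigma'g\perp c(t_\nu)$ for $\nu\in S$. Hence

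$$|f^TZg|\le17\gamma(\|Z\|_F+\delta)+\delta\le18\gamma\|Z\|_F$$

if $\delta$ was chosen small enough. Now use (7). ■

## 5 LOW RANK APPROXIMATION

We now combine the information from the different matricisations. A projector on a group of directions is extended by the identity on the others. The subscripts $\le k$ and $>k$ stand for $\{1,\dots,k\}$ and its complement.

**Lemma 7** *Let $\Theta_1,\dots,\Theta_{d-1}$ have at most $m$ elements each. Let $P_k^0$ and $Q_k$ be the orthogonal projectors onto $\mathcal S_{\le k}(\Theta_k)$ and $\mathcal S_{>k}(\Theta_k)$. For every vector $z$ there is a $y$ of Kronecker rank at most $4dm^2$ with*

$$\|z-y\|\le\sum_{k=1}^{d-1}\|(I-P_k^0)(I-Q_k)z\| .$$

**Proof:** Put $\Theta_d:=\emptyset$. For $1\le k<d$ let $P_k$ be the orthogonal projector onto $\mathcal S_{\le k}(\Theta_k\cup\Theta_{k+1})$. Put $P_0:=I$, $P_d:=0$, $Q_d:=I$ and

$$y:=\sum_{k=1}^d(P_{k-1}-P_k)Q_kz . \tag{12}$$

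The vector $P_{k-1}Q_kz$ is a sum of at most $2m^2$ tensor vectors

$$v_{\le k-1}(s)\otimes y_{s,t}\otimes v_{>k}(t),\qquad y_{s,t}\in\mathbb R^{n_k}. \tag{13}$$

Likewise $P_kQ_kz$ has Kronecker rank at most $2m^2$. This proves the rank bound.

Since $\sum_k(P_{k-1}-P_k)=I$, we have $z-y=\sum_{k<d}(P_{k-1}-P_k)(I-Q_k)z$. Both $P_{k-1}$ and $P_k$ fix $v_{\le k}(t)$ for $t\in\Theta_k$. Hence $P_{k-1}-P_k=(P_{k-1}-P_k)(I-P_k^0)$. A difference of two orthogonal projectors has norm at most one, and the error bound follows. ■

**Theorem 8 (Quadratic rank)** *Let $x$ solve (1) with symmetric $A_i$ and positive definite $A$. For each $r\ge1$ there is a $y$ of Kronecker rank at most $16dr^2$ with*

$$\|x-y\|\le(d-1)(4r)^{9/2}e_r^{TT}(x).$$

**Proof:** For $u=\{1,\dots,k\}$ the Eckart–Young theorem gives $\tau_r\le e_r^{TT}(x)$. Take $\Theta_k$ from Theorem 4 and apply Lemma 7 with $m=2r$. ■

To obtain the factor $1+\eta$, we split the error into orthogonal pieces of small spectral norm. A competitor of rank $r$ can gain only little on such pieces.

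**Lemma 9** *Let $\Pi_1,\dots,\Pi_L$ be orthogonal projectors with mutually orthogonal ranges. Suppose that $\Pi_l=\Pi_l'\otimes\Pi_l''$ with respect to a splitting $(u_l,u_l^c)$, and that $\|(\Pi_lx)^{(u_l)}\|_2\le s$. If $\operatorname{rank}z^{(u_l)}\le r$ for all $l$, then*

$$\Big\|\sum_l\Pi_lx\Big\|^2\le\|x-z\|^2+Lrs^2 .$$

**Proof:** The matrix $(\Pi_lz)^{(u_l)}$ has rank at most $r$. By the Eckart–Young theorem, $\|\Pi_l(x-z)\|^2\ge\|\Pi_lx\|^2-rs^2$. Sum over $l$. ■

A *dimension tree* $\mathcal T$ is a binary tree of subsets of $D$. Its root is $D$, its leaves are the singletons, and each inner node is the disjoint union of its two sons. Let $e_r^{\mathcal T}(x)$ be the distance from $x$ to the vectors $z$ with $\operatorname{rank}z^{(u)}\le r$ for all nodes $u\ne D$.

**Theorem 10 (Almost no loss of accuracy)** *Let $x$ solve (1) with symmetric $A_i$ and positive definite $A$. Let $r\ge1$ and $0<\eta\le1$. With an absolute constant $C$ the following hold.*

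*(a) There is a $y$ of Kronecker rank at most $Cd^6r^{40}\eta^{-4}$ with $\|x-y\|\le(1+\eta)e_r^{TT}(x)$.*

*(b) For every dimension tree $\mathcal T$ there is a $y$ of Kronecker rank at most $Cd^{10}r^{60}\eta^{-6}$ with $\|x-y\|\le(1+\eta)e_r^{\mathcal T}(x)$.*

**Proof:** Let $e$ be the best error in question, and put

$$\gamma^2:=\frac{\eta}{1000\,d\,r\,K_r^2},\qquad s:=18\gamma K_re,\qquad m:=2r+3\gamma^{-4}=\mathcal O(d^2r^{20}\eta^{-2}).$$

Then $3drs^2\le\eta e^2$. For each splitting $(u,u^c)$ of the format we have $\tau_r\le e$. Theorem 6 therefore gives a set $\Theta_u$ with $|\Theta_u|\le m$ and $\|R_u(\Theta_u)\|_2\le s$. Let $\Theta$ be the union of these sets.

Call an orthogonal projector *admissible* if it has the form $\Pi'\otimes\Pi''$ for one of these splittings, where the orthogonal projectors $\Pi'$ and $\Pi''$ annihilate $\mathcal S_u(\Theta_u)$ and $\mathcal S_{u^c}(\Theta_u)$. For such a projector, $(\Pi x)^{(u)}=\Pi'R_u(\Theta_u)\Pi''$ has spectral norm at most $s$.

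It suffices to write $x-y=\sum_l\Pi_lx$ with at most $3d$ mutually orthogonal admissible projectors. Lemma 9 then yields $\|x-y\|^2\le(1+\eta)e^2$.

(a) Define $y$ by (12) with $z=x$. Now let $P_k$ project onto $\mathcal S_{\le k}(\Theta)$ and $Q_k$ onto $\mathcal S_{>k}(\Theta_{\le k})$ for $1\le k<d$. The $P_k$ decrease with $k$. Hence the operators $(P_{k-1}-P_k)(I-Q_k)$, $k<d$, are mutually orthogonal admissible projectors, and their sum maps $x$ to $x-y$.

The $k$th term of (12) lies in the range of $P_{k-1}Q_k$. It is thus a sum of at most $dm\cdot m$ vectors of the form (13). So $y$ has Kronecker rank at most $d^2m^2$.

(b) For a node $u\ne D$ let $P_u$ and $Q_u$ project onto $\mathcal S_u(\Theta)$ and $\mathcal S_{u^c}(\Theta)$. Put $P_D:=0$ and $Q_D:=B_D:=I$. For an inner node $u$ with sons $u',u''$ define

$$J_u:=P_{u'}P_{u''}-P_u,\qquad B_{u'}:=P_{u''}B_u,\qquad B_{u''}:=P_{u'}B_u .$$

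For a leaf put $J_u:=I-P_u$. All of these are orthogonal projectors. The projector $J_u$ acts on the directions in $u$, and $B_u$ acts on those in $u^c$. Since snapshots are tensor vectors, $Q_u\le B_u$. At an inner node,

$$(I-P_u)B_u=J_uB_u+(I-P_{u'})(I-P_{u''})B_u+(I-P_{u'})B_{u'}+(I-P_{u''})B_{u''}.$$

Applying this recursively from the root gives

$$I=\sum_uJ_uQ_u+\sum_{u\ne D}J_u(B_u-Q_u)+\sum_{u\text{ inner}}(I-P_{u'})(I-P_{u''})B_u .$$

Orthogonal projectors that sum to the identity are mutually orthogonal. The last two sums contain $3(d-1)$ terms. They are admissible for the splittings at $u$ and at $u'$, respectively.

Put $y:=\sum_uJ_uQ_ux$. For a leaf $u=\{i\}$ the term lies in $\mathbb R^{n_i}\otimes\mathcal S_{u^c}(\Theta)$. For an inner node it lies in $\mathcal S_{u'}(\Theta)\otimes\mathcal S_{u''}(\Theta)\otimes\mathcal S_{u^c}(\Theta)$, without the last factor at the root. As $|\Theta|\le2dm$, the Kronecker rank of $y$ is at most $2d(2dm)^3$. ■

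The Kronecker rank bounds the rank of every matricisation. For positive definite systems (1), any ordering of the directions and any dimension tree therefore perform as well as any other, up to a factor $1+\eta$ in the error and a rank polynomial in $d$, $r$ and $1/\eta$.

For exact representations the factor $d$ disappears, and definiteness is not needed.

**Theorem 11 (Exact ranks)** *Let the $A_i$ be symmetric and let $A$ be invertible. If the solution of (1) has TT rank at most $r$, then it has Kronecker rank at most $r^2$.*

**Proof:** Let $b_{i,\lambda}$ be the component of $b_i$ in the eigenspace of $A_i$ for $\lambda$. Let $\Lambda_i$ be the set of those $\lambda$ with $b_{i,\lambda}\ne0$. Then

$$x=\sum_{\lambda_1\in\Lambda_1,\dots,\lambda_d\in\Lambda_d}\frac{b_{1,\lambda_1}\otimes\cdots\otimes b_{d,\lambda_d}}{\lambda_1+\dots+\lambda_d}.$$

Put $l_k:=|\Lambda_1+\dots+\Lambda_k|$ and $m_k:=|\Lambda_{k+1}+\dots+\Lambda_d|$, with $l_0=m_d=1$. Cauchy matrices with distinct nodes have full rank, so $\min(l_k,m_k)\le r$ for all $k$.

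Let $k\ge1$ be the first index with $m_k\le r$. Then also $l_{k-1}\le r$. Hence $\mu:=\sum_{i\ne k}\lambda_i$ takes at most $r^2$ values. Polynomial interpolation in $e^{-\mu}$ gives, on these values,

$$\frac1{\lambda_k+\mu}=\sum_{j=0}^{r^2-1}c_j(\lambda_k)\prod_{i\ne k}e^{-j\lambda_i}.$$

Each summand yields one tensor vector. ■

**Remark 12** The free factor $y_{s,t}$ in (13) is essential: no choice of quadrature rule in (4) satisfies Theorem 8 or 10. Let $d=2$ and $n_2=1$, so that $x$ has rank one, and let $b$ involve $n$ distinct eigenvalues of $A$. An exact rule with $N$ real nodes and weights makes $s\sum_\nu\omega_\nu e^{-t_\nu s}-1$ vanish at $n$ points. This function has at most $2N$ real zeros, so $N\ge n/2$.

**Remark 13** Theorems 8 and 10 also apply to $A^{-1}$ in the Frobenius norm, because $A^{-1}$ solves (1) with matrices $A_i\otimes I$ and vectors $\operatorname{vec}(I)$. They apply as well to positive definite finite element systems, in which the identities in (1) are replaced by symmetric positive definite mass matrices $M_i$. There one passes to $M_i^{-1/2}A_iM_i^{-1/2}$, and errors are measured in the norm induced by $\bigotimes_iM_i$.

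## 6 COMPUTATION

Theorem 4 finds its nodes by averaging. We now select them deterministically from the nodes of a given approximant

$$\tilde x=\sum_{\nu=1}^N\omega_\nu v_D(t_\nu),\qquad\omega_\nu>0,\quad0<t_1<\dots<t_N,$$

such as those of [9] or [1].

Fix $k$. Let $V$ have the columns $V_\nu:=\omega_\nu v_{\le k}(t_\nu)$ and let $W$ have the columns $W_\nu:=v_{>k}(t_\nu)$. The $k$th matricisation of $\tilde x$ is then $\tilde X=VW^T$. For $S\subset\{1,\dots,N\}$ let $V_S,W_S$ be the corresponding column submatrices, and put

$$\pi_\nu(S):=\operatorname{dist}(V_\nu,\operatorname{range}V_S)\cdot\operatorname{dist}(W_\nu,\operatorname{range}W_S).$$

**Algorithm 14 (Selection of snapshots)**

*Input:* the factors of $\tilde x$ and a rank $1\le r\le N$.

*Output:* a vector $y$ of Kronecker rank at most $16dr^2$.

For each $k=1,\dots,d-1$ carry out the following steps.

1. Put $s:=\min(r,\operatorname{rank}\tilde X)$. Let $F,G$ contain the leading $s$ left and right singular vectors of $\tilde X$, and define $\Phi(S):=\det(F^TV_SW_S^TG)$.
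2. Start with $S=\{1,\dots,N\}$. While $|S|>s$, delete an index $\nu$ that maximises $\Phi(S\setminus\{\nu\})$.
3. Repeat $r-1$ times: add to $S$ an index $\nu$ that maximises $\pi_\nu(S)$.
4. Put $\Theta_k:=\{t_\nu\mid\nu\in S\}$.

Return the vector (12) from Lemma 7 with $z=\tilde x$.

**Theorem 15** *Let $x$ solve (1) with symmetric $A_i$ and positive definite $A$, and let $\|x-\tilde x\|\le\varepsilon$. The output of Algorithm 14 satisfies*

$$\|x-y\|\le\varepsilon+(d-1)N^2\big(e_r^{TT}(x)+\varepsilon\big).$$

*The same bound therefore holds with $e_r^K(x)$ in place of $e_r^{TT}(x)$. In exact arithmetic the cost is $\mathcal O(d(nN^3+N^5))$, where $n=\max_in_i$ and a singular value decomposition of order $N$ is counted as $\mathcal O(N^3)$.*

**Proof:** Let $\tilde\sigma_j$ be the singular values of $\tilde X$, and put

$$\operatorname{vol}(S):=\big(\det V_S^TV_S\cdot\det W_S^TW_S\big)^{1/2}.$$

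By the Cauchy–Binet formula, the $j$th compound matrix of $\tilde X$ is a sum of matrices of rank at most one. There is one summand for each $S$ with $|S|=j$, and its norm is $\operatorname{vol}(S)$. In the bases of Section 3 all summands are entrywise nonnegative by Lemma 1. The spectral norm is monotone on nonnegative matrices, so

$$\operatorname{vol}(S)\le\tilde\sigma_1\cdots\tilde\sigma_{|S|}. \tag{14}$$

The Cauchy–Binet formula also gives $\sum_{\nu\in S}\Phi(S\setminus\{\nu\})=(|S|-s)\Phi(S)$. Step 2 starts from the value $\tilde\sigma_1\cdots\tilde\sigma_s$. It therefore ends with a set $S_0$ for which

$$\operatorname{vol}(S_0)\ge\Phi(S_0)\ge\tilde\sigma_1\cdots\tilde\sigma_s\Big/\binom Ns .$$

Let $\pi:=\max_\nu\pi_\nu(S)$ after step 3, and suppose $\pi>0$. Add one more maximising index to obtain a set $S_1$ with $s+r$ elements. Each addition multiplies the volume by the current maximum, and these maxima do not increase. Hence $\operatorname{vol}(S_1)\ge\pi^r\operatorname{vol}(S_0)>0$. By (14) this forces $s=r$ and $\pi^r\le\binom Nr\tilde\sigma_{r+1}^r$. So $\pi\le N\tilde\sigma_{r+1}$ in all cases, and

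$$\|(I-P_k^0)(I-Q_k)\tilde x\|\le\sum_\nu\pi_\nu(S)\le N^2\tilde\sigma_{r+1}\le N^2\big(e_r^{TT}(x)+\varepsilon\big).$$

Lemma 7 gives the rank and error bounds.

The Gram matrices $V^TV$ and $W^TW$ are, up to the weights, entrywise products of one-dimensional Gram matrices. For all $k$ together they cost $\mathcal O(dnN^2)$. In steps 1–3 one may replace $V,W$ by $N\times N$ matrices with the same Gram matrices, so these steps cost $\mathcal O(N^5)$ for each $k$. The Gram matrices also determine the coefficients of the projections in (12). Forming the factors $y_{s,t}$ then costs $\mathcal O(nNr^2)$ for each $k$. ■

## 7 EXAMPLES

### 7.1 The Order $dr^2$ Is Optimal

Theorem 11 might suggest that the factor $d$ in Theorem 8 is avoidable. It is not, because different directions can dominate on different spectral scales.

**Example 16 (Separated scales)** Let $d\ge3$, $m:=\lfloor d/3\rfloor$, $s\ge2$ and $0<h<1$. Group the first $3m$ directions into consecutive triples. The $\ell$th triple has the indices

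$$i_\ell\in\{0,\dots,s-1\},\qquad j_\ell\in\{0,\dots,s^2\},\qquad k_\ell\in\{0,\dots,s-1\},$$

except that the value $j_m=0$ is omitted. Its three matrices are diagonal, with entries $h^\ell i_\ell$, $h^\ell j_\ell$ and $h^\ell sk_\ell$. Any remaining directions have size one and matrix $0$. All entries of the $b_i$ equal $1$, except for the entries at $j_\ell=0$, which equal $h$.

Then $A\ge h^mI$. With $a_\ell:=i_\ell+sk_\ell\in\{0,\dots,s^2-1\}$, the solution $x_h$ has the entries

$$\frac{h^{\#\{\ell\,\mid\, j_\ell=0\}}}{\sum_{\ell=1}^m h^\ell(a_\ell+j_\ell)} .$$

**Theorem 17** *Let $d\ge3$, $r\ge4$ and $L>0$. There is a system (1) with diagonal $A_i$ and positive definite $A$ such that*

$$e_M^K(x)>L\,e_r^{TT}(x)\qquad\text{for all }M<\lfloor d/3\rfloor(r-1)(r-3).$$

**Proof:** Take $s=r-2$ in Example 16. For a given entry let $\ell$ be the first triple with $(a_\ell,j_\ell)\ne(0,0)$. As $h\to0$, this entry of $hx_h$ tends to $1/(a_\ell+j_\ell)$ if $j_\ell,\dots,j_m$ are all nonzero, and to $0$ otherwise. Thus

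$$hx_h\to T:=\sum_{\ell=1}^mE^{\otimes(\ell-1)}\otimes F\otimes G^{\otimes(m-\ell)}.$$

Here $E$ is the indicator of $i=j=k=0$, and $G$ is the indicator of $j\ne0$. The entries of $F$ are $1/(i+j+sk)$ for $j\ne0$ and $0$ for $j=0$. Both $E$ and $G$ are tensor vectors.

Consider a TT splitting inside or at the end of the $\ell$th triple. The summands before the $\ell$th share their right factor, and those after it share their left factor. The $\ell$th summand has rank at most $s$. So $T$ has TT rank at most $s+2=r$, and $e_r^{TT}(hx_h)\to0$.

Now let $u$ consist of the middle directions of all triples. For $1\le\ell\le m$ and $1\le j<s^2$ select the row $(0,\dots,0,j,1,\dots,1)$ of $T^{(u)}$, with $j$ in position $\ell$. For $1\le\ell'\le m$ and $1\le a<s^2$ select the column in which $a_{\ell'}=a$ and all other $a$'s vanish.

The selected entry is $0$ if $\ell'<\ell$, and it is $1/(a+j)$ if $\ell'=\ell$. The submatrix is therefore block triangular with nonsingular Cauchy blocks on the diagonal. Hence

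$$\operatorname{rank}T^{(u)}\ge m(s^2-1)=m(r-1)(r-3).$$

For every smaller $M$ we obtain $e_M^K(hx_h)\ge\sigma_{M+1}(hx_h^{(u)})\to\sigma_{M+1}(T^{(u)})>0$. Choose $h$ small. ■

For $d=3$ and $s=r$, the solution in Example 16 has TT rank $r$, and its matricisation for $u=\{2\}$ is a nonsingular Cauchy matrix of order $r^2$. So Theorem 11 is sharp as well.

### 7.2 Indefinite and Nonsymmetric Systems

**Example 18** Let $m:=\lfloor d/2\rfloor$, $r\ge2$ and $0<h<1$. For $\ell\le m$ put

$$A_{2\ell-1}=-A_{2\ell}=r^{\ell-1}\operatorname{diag}(0,\dots,r-1),$$

and then add $hI$ to $A_1$. If $d$ is odd, the last direction has size one and matrix $0$. Let all entries of $b$ equal $1$.

The eigenvalues of $A$ are $h+\sum_\ell r^{\ell-1}(j_{2\ell-1}-j_{2\ell})$. The sum is an integer, and it vanishes exactly if $j_{2\ell-1}=j_{2\ell}$ for all $\ell$. As $h\to0$, the vector $hx$ therefore tends to the tensor product of $m$ identity matrices of order $r$. This limit has TT rank $r$, while the splitting into odd and even directions has rank $r^m$.

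As in Theorem 17, an estimate $e_M^K\le L(d,r)\,e_r^{TT}$ for all invertible symmetric systems requires $M\ge r^{\lfloor d/2\rfloor}$. If the diagonal matrices are multiplied by $\sqrt{-1}$ before $hI$ is added, the limit is the same. So the same lower bound holds for complex normal systems with spectrum in an open halfplane.

## 8 CONCLUSIONS

For symmetric positive definite tensor systems with a tensor right-hand side, sums of tensor vectors approximate the solution as well as tensor trains or hierarchical formats, up to a factor $1+\eta$ in the error and a polynomial change of rank. If a polynomial factor in the error is allowed, TT rank $r$ corresponds to Kronecker rank $\mathcal O(dr^2)$, and this order is optimal. The reason is the total positivity of the kernel $e^{-pt}$, and the conclusion fails for indefinite systems.

We do not know whether rank $\mathcal O(dr^2)$ and an error factor independent of $r$ can be achieved together. Right-hand sides of Kronecker rank two or more also remain open, since cancellation between their terms destroys the positivity that we use.
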